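# An Asymptotically Exact Convex Relaxation of Optimal $\mathcal H_2$ Model Reduction of Any Order for Banks of Identical SISO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal $\mathcal H_2$ model reduction for a bank of $N$ identical, uncoupled copies of a stable single-input single-output (SISO) system $G$. The reduced model has $m\ge1$ states per copy and may share them among the channels. We prove that, for every $m$, the globally optimal error per channel converges as $N\to\infty$ to the value $\gamma$ given by an explicit convex program. Its constraint is a pointwise $2\times2$ linear matrix inequality (LMI) on one real function of two complex variables. For each $N$, the optimal error exceeds $\gamma$ by at most $c\kappa\sqrt{\log(2mN)/N}$, where $c$ is an absolute constant and $\kappa=\|(s+1)G\|_{\mathcal H_\infty}/\sqrt2$. A semidefinite program of size polynomial in $m$ and $1/\delta$, independent of the order of $G$, gives $\gamma^2$ to within $\delta\kappa^2$. Randomized rounding turns its solution into a stable real reduced model. For a single copy, $\gamma$ is a lower bound at every order. It is exact when a stationary model passes an explicit small-error test, but it is not exact in general.

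## I. INTRODUCTION

Large dynamical models often repeat one element many times. A memory kernel is attached to every node of a mesh, or one filter acts on every coordinate of a long vector. The storage such a model needs is its total number of states, and model reduction should spend those states well. Let the repeated element be a real, stable SISO system with state equation $\dot x=Ax+Bu$, output $Cx$ and transfer function
$$G(s)=C(sI-A)^{-1}B .$$
For $N$ copies and a real budget of $m\ge1$ states per copy, the optimal error per channel is
$$\varepsilon_N=\inf_{\substack{R\text{ real, stable, strictly proper}\\ \deg R\le mN}}\ \frac{\|G\,I_N-R\|_{\mathcal H_2}}{\sqrt N}. \tag{1}$$
The reduced model $R$ need not be diagonal. The case $N=1$ is the classical $\mathcal H_2$ problem.

Problem (1) is not convex. The iterative rational Krylov algorithm (IRKA) [2] looks for stationary points. Algebraic methods certify a global optimum by listing all critical points [3], but for generic SISO systems the number of complex critical points is exponential in the reduced order [4]. The Hankel-norm problem has an exact solution at every order [5], and Hankel operators give lower bounds for the $\mathcal H_2$ error [6]. Zhu and Jaimoukha [1] sought a convex route to the global optimum. They gave semidefinite relaxations for $m=1,2$, proved exactness for $m=1$, observed it numerically for $m=2$, and left higher orders open.

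In this paper, we construct a convex relaxation for every order and identify the reduction problem that it solves exactly: it is (1) in the limit of many channels (Theorem 1). The limit is approached at a rate that does not involve the order of $G$ and involves $m$ only logarithmically. We then give a finite semidefinite program for this limit (Theorem 2), and a test under which the relaxation is exact already for one channel (Theorem 3). We know of no earlier convex characterization of this limit.

The proof has two steps. First, the optimal error in (1) is governed by the characteristic loci of $R$ alone, and is a linear functional of the logarithm of their defining polynomial. Second, such logarithms, once normalized, become dense in a convex set.

Several ideas are borrowed. Convex upper bounds for the structured singular value also become exact after a lifting [7], [8]. Characteristic loci are classical [9], and passing between a matrix function and its eigenvalues by analytic scalings is the idea behind spectral interpolation [10]. Approximation of plurisubharmonic functions by logarithms of polynomials goes back to Lelong; we use Demailly's Bergman kernel method [11] and Gaussian polynomials as in [12]. Our finite LMI is a moment matrix of the type used in [13].

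Section II fixes the setting and recalls the tools. Section III contains the main results, Section IV gives examples, and Section V concludes. The appendix proves the smoothing and rounding estimates.

*Notation.* $X^H$ is the conjugate transpose, $\|X\|_F$ the Frobenius norm, and $\deg R$ the McMillan degree. The unit circle $\mathbb T$ carries normalized arc length $d\tau$. For functions on $\mathbb T$, $\|\cdot\|$ is the $L^2$ norm, taken with the Frobenius norm for matrices. The projections $P_+$ and $P_-$ map onto $H^2$ and $H^2_-$, which are spanned by the nonnegative and the negative powers of $z$. We write psh for plurisubharmonic. The letter $c$ denotes absolute constants that may change from line to line.

## II. PRELIMINARIES

**Definition 1.** Put
$$g(z)=\frac{\sqrt2}{z+1}\,G\Big(\frac{z-1}{z+1}\Big),\qquad \kappa=\sup_{\mathbb T}|g|=\frac{\|(s+1)G\|_{\mathcal H_\infty}}{\sqrt2}.$$
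A *model* is a strictly proper rational matrix in $z$, possibly with complex coefficients, whose poles lie in the open unit disc.

The map $G\mapsto g$ is an isometry of $\mathcal H_2$ onto $H^2_-$. It identifies stable strictly proper systems with models and preserves the degree. **From now on $G$ is scaled so that $\kappa\le1$.** Rationality of $G$ is not needed: the results hold for every real $G\in\mathcal H_2$ with finite $\kappa$.

Let $\varepsilon_N^{\mathbb C}$ be the infimum in (1) when complex coefficients are allowed. The direct sum of a complex model and its conjugate is unitarily equivalent to a real model. If $N$ is odd, the last channel can be approximated by zero. Hence, for $N\ge2$,
$$\varepsilon_N^{\mathbb C}\le\varepsilon_N\le1,\qquad \varepsilon_N^2\le\big(\varepsilon^{\mathbb C}_{\lfloor N/2\rfloor}\big)^2+1/N. \tag{2}$$

**Lemma 1** [15], [16]. The following hold for square matrix functions on $\mathbb T$.

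(a) If $X\in L^\infty$ and the operator $f\mapsto P_-(Xf)$ on $H^2$ has finite rank $r$, then $P_-X$ is a model of degree $r$.

(b) For every model $R$ there is a rational inner $\Theta$ such that $\Theta R\in H^2$ and $\det\Theta$ is a Blaschke product of degree $\deg R$.

(c) If $W\succ0$ and $W,W^{-1}\in L^\infty$, then $W=Q^HQ$ with $Q,Q^{-1}\in H^\infty$.

**Lemma 2** [17, Theorem 4.4.2]. Let $\varphi$ be psh on $\mathbb C^2$, and let $f$ be a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\varphi}<\infty$. Then $\bar\partial h=f$ has a solution with
$$\int|h|^2e^{-\varphi}(1+|x|^2)^{-2}\le\int|f|^2e^{-\varphi}.$$

We now define the convex program. Let $\mathbb X=\hat{\mathbb C}\times\hat{\mathbb C}$ be the product of two Riemann spheres, with points $x=(z,y)$. The group $\mathbb K=SU(2)\times SU(2)$ acts on $\mathbb X$ by Möbius maps, which rotate the two spheres. We write $\sigma$ for the invariant probability measure on a sphere or on $\mathbb X$. Put
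$$\psi(z,y)=m\log(1+|z|^2)+\log(1+|y|^2).$$

**Definition 2.** A function $v:\mathbb X\to[-\infty,\infty)$ is *admissible* if $v\circ k+\psi$ is psh on $\mathbb C^2$ for every $k\in\mathbb K$, and $v(\cdot,\infty)\not\equiv-\infty$.

Admissible functions form a convex set. They are upper semicontinuous, bounded above and integrable. Since $\psi\circ k-\psi$ is pluriharmonic wherever it is finite, a smooth $v$ is admissible exactly when it satisfies the $2\times2$ LMI
$$\mathcal L_v(k):=\Big[\frac{\partial^2(v\circ k)}{\partial x_i\,\partial\bar x_j}(0)\Big]_{i,j=1}^2+\begin{bmatrix}m&0\\0&1\end{bmatrix}\succeq0\quad\text{for all }k\in\mathbb K. \tag{3}$$

**Definition 3.** For $L\ge1$, and with $dA$ denoting area, let
$$J_L(v)=\frac1\pi\int_{\mathbb T}\int_{|y-g(z)|\le L}\Big[v(z,y)-v(z,\infty)+\log\frac{1+|y|^2}{|y-g(z)|^2}\Big]dA(y)\,d\tau(z).$$
For admissible $v$, put $J(v)=\sup_LJ_L(v)$.

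The functional $J_L$ is affine in $v$ and is unchanged when a constant is added to $v$.

Let $M=\lfloor mN\rfloor$. Let $\mathcal F_N$ be the space of polynomials $F(z,y)=a_0(z)y^N+\dots+a_N(z)$ in which every $a_j$ has degree at most $M$. Define
$$|F|_*^2=\frac{|F|^2}{(1+|z|^2)^M(1+|y|^2)^N},\qquad v_F=\frac1N\log|F|_*^2 .$$
The function $|F|_*$ extends continuously to $\mathbb X$. For each $k\in\mathbb K$ there is a linear bijection $F\mapsto F^k$ of $\mathcal F_N$ with $|F^k|_*=|F|_*\circ k$.

**Lemma 3.** (a) If $v$ is admissible, then $J_L(v)$ is finite, nonnegative and nondecreasing in $L$. Also $J_L(0)\le3L^2$.

(b) If $F\in\mathcal F_N$ has $a_0\not\equiv0$, then $v_F$ is admissible. If $y_1(z),\dots,y_N(z)$ are the roots of $F(z,\cdot)$, then
$$J_L(v_F)=\frac1N\int_{\mathbb T}\sum_j\phi_L(|y_j-g|)\,d\tau,\qquad \phi_L(t)=\min(t,L)^2+2L^2\log^+\frac tL. \tag{4}$$
In particular, $J(v_F)=\frac1N\int\sum_j|y_j-g|^2d\tau$.

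*Proof.* (a) The function $v(\cdot,\infty)$ is subharmonic up to a smooth term, so it is integrable on $\mathbb T$. As $v$ is bounded above, $J_L(v)<\infty$. For almost every $z$, the bracket in Definition 3 is subharmonic in $y\in\hat{\mathbb C}\setminus\{g(z)\}$ and vanishes at $\infty$. Its means over circles centred at $g(z)$ are therefore nonnegative, which gives positivity and monotonicity. Finally, $1+|y|^2\le5L^2$ on the domain of integration, so $J_L(0)\le(1+\log5)L^2$.

(b) The function $v_F\circ k+\psi=\frac1N\log|F^k|^2+(m-M/N)\log(1+|z|^2)$ is psh. The bracket equals $\frac1N\sum_j\log(|y-y_j|^2/|y-g|^2)$. By Jensen's formula, the $j$th term contributes $4\int_0^L\log^+(|y_j-g|/r)\,r\,dr=\phi_L(|y_j-g|)$. ∎

## III. CONVEX RELAXATION OF THE REDUCED ORDER SYSTEM

Define the convex programs
$$\gamma^2=\inf_{v\text{ admissible}}J(v),\qquad \gamma_L^2=\inf_{v\text{ admissible}}J_L(v). \tag{5}$$

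**Theorem 1.** Let $G\in\mathcal H_2$ be a real SISO system with $\kappa\le1$, and let $m\ge1$. For every $N\ge1$,
$$\gamma\ \le\ \varepsilon_N\ \le\ \gamma+c\sqrt{\frac{\log(2mN)}{N}},$$
where $c$ is an absolute constant. In particular $\varepsilon_N\to\gamma$. Moreover, for every $L\ge1$,
$$\gamma_L^2\le\gamma^2\le(1+L^{-2})\,\gamma_L^2. \tag{6}$$

**Remark 1.** For $N=1$, the theorem gives a convex lower bound for the classical problem at every order. It is the best bound that respects parallel connection. Indeed, let $\ell(G,m)$ be any lower bound for the optimal squared error that is valid for multivariable systems and satisfies $\ell(GI_N,mN)\ge N\ell(G,m)$. Then $\ell(G,m)\le\varepsilon_N^2$ for all $N$, so $\ell(G,m)\le\gamma^2$.

The proof occupies the next three subsections.

### A. From reduced models to characteristic loci

**Proposition 1.** For every $N$, $\gamma\le\varepsilon_N^{\mathbb C}$.

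*Proof.* Let $R=\hat C(zI-\hat A)^{-1}\hat B$ be an $N\times N$ model with at most $M$ states. The polynomial
$$F(z,y)=\det\begin{bmatrix}zI-\hat A&\hat B\\ \hat C&yI\end{bmatrix}=\det(zI-\hat A)\det(yI-R(z))$$
belongs to $\mathcal F_N$, and its roots $y_j(z)$ are the eigenvalues of $R(z)$. Schur's inequality gives $\sum_j|y_j-g|^2\le\|R-gI\|_F^2$ on $\mathbb T$. By Lemma 3, $J(v_F)\le\|gI-R\|^2/N$. ∎

### B. From characteristic loci to reduced models

Call $F\in\mathcal F_N$ *regular* if $F(z,\cdot)$ has $N$ distinct finite roots for every $z\in\mathbb T$. The next result needs no stability assumption on $F$. It shows that nothing is lost by keeping only eigenvalues, and that distant roots can be charged only logarithmically.

**Proposition 2.** For every regular $F\in\mathcal F_N$ and $L\ge1$, there is an $N\times N$ model $R$ with $\deg R\le M$ and
$$\frac1N\|gI-R\|^2\le(1+L^{-2})\,J_L(v_F).$$

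*Proof.* Let $\Gamma(z)$ be the companion matrix of $F(z,\cdot)/a_0(z)$. Its last row has entries $-a_j/a_0$, and its other rows are constant. On $\mathbb T$ we have $\Gamma=\sum_jy_jE_j$, where the $E_j$ are the spectral idempotents.

*Making $\Gamma$ normal.* The matrix $W=\sum_jE_j^HE_j$ does not depend on the labelling of the roots. It is continuous and positive definite on $\mathbb T$. Write $W=Q^HQ$ by Lemma 1(c). Since $WE_j=E_j^HW$, the idempotents $\Pi_j=QE_jQ^{-1}$ are orthogonal projections. Put
$$Y=Q\Gamma Q^{-1}=\sum_jy_j\Pi_j .$$

*Damping the distant roots.* Let $t_j=|y_j-g|$. By Lemma 1(c) there is an $O$ with $O,O^{-1}\in H^\infty$ and
$$O^HO=\sum_j\min(1,L/t_j)^2\,\Pi_j .$$
After multiplying $O$ on the left by a constant unitary matrix, we may assume $O(0)\succ0$. Set
$$\alpha=\int\sum_j\min(t_j,L)^2\,d\tau,\qquad \beta=2\int\sum_j\log^+(t_j/L)\,d\tau .$$
Then $\|O(Y-gI)\|^2=\alpha$, and $\alpha+L^2\beta=NJ_L(v_F)$ by (4). Using $O^HO\preceq I$ and $1-\lambda\le-\log\lambda$, we get
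$$\|O-I\|^2\le2\operatorname{tr}(I-O(0))\le-2\log\det O(0)=-2\int\log|\det O|\,d\tau=\beta .$$
Let $X=OY$. We have $X-gI=O(Y-gI)+(O-I)g$ and $|g|\le1$. The Cauchy–Schwarz inequality then gives
$$\|X-gI\|^2\le(\sqrt\alpha+\sqrt\beta)^2\le(1+L^{-2})(\alpha+L^2\beta).$$

*Counting states.* Since $OQ\in H^\infty$, every $f\in H^2$ satisfies
$$P_-(Xf)=P_-\big(OQ\,P_-(\Gamma Q^{-1}f)\big).$$
Only the last entry of $P_-(\Gamma Q^{-1}f)$ can be nonzero. That entry lies in $P_-(a_0^{-1}H^2)$, a space of dimension at most $M$. By Lemma 1(a), $R=P_-X$ is a model of degree at most $M$. Finally, $\|gI-R\|=\|P_-(gI-X)\|\le\|gI-X\|$. ∎

### C. Randomized rounding

It remains to approximate an arbitrary admissible function by some $v_F$. We first smooth it. Put
$$\rho(z,z')=\frac{|1+z\bar z'|^2}{(1+|z|^2)(1+|z'|^2)},$$
which equals $\frac12(1+\langle p,p'\rangle)$ for the corresponding points $p,p'$ of the unit sphere. For an integer $d\ge0$, define
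$$\mathcal S_dv(z,y)=(d+1)^2\int_{\mathbb X}\rho(z,z')^d\rho(y,y')^d\,v(z',y')\,d\sigma .$$
This function belongs to the space $\mathcal P_d$ of real polynomials on $S^2\times S^2$ of degree at most $d$ in each factor. That space has dimension $(d+1)^4$.

**Lemma 4.** Let $d\ge1$, and let $\Phi_d$ be the probability density on $\mathbb K$ proportional to $(\operatorname{tr}k_1\operatorname{tr}k_2)^{2d}$. For every integrable $v$,
$$\mathcal S_dv=\int_{\mathbb K}\Phi_d(k)\,(v\circ k)\,dk. \tag{7}$$
If $v$ is admissible, then so is $\mathcal S_dv$, and
$$J_L(\mathcal S_dv)\le J_L(v)+100\,mL^4/\sqrt d, \tag{8}$$
$$|\mathcal S_dv(kx)-\mathcal S_dv(k0)|\le24\,md^3|x|\qquad(k\in\mathbb K,\ x\in\mathbb C^2). \tag{9}$$

**Proposition 3.** Let $v$ be admissible, $L\ge1$ and $N\ge4$. Put $\tilde v=\mathcal S_dv$ with $d=\lceil m^2L^4N^2\rceil$. Let $(F_j)$ be an orthonormal basis of $\mathcal F_N$ for the norm
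$$\|F\|_{\tilde v}^2=\int_{\mathbb X}|F|_*^2\,e^{-(N-3)\tilde v}\,d\sigma .$$
Let $F=\sum_j\xi_jF_j$, with independent standard complex Gaussians $\xi_j$. Then $F$ is almost surely regular, and
$$\mathbb E\,J_L(v_F)\le J_L(v)+cL^2\,\frac{\log(2mNL)}N .$$

Both statements are proved in the appendix.

*Proof of Theorem 1.* The lower bound follows from Proposition 1 and $\varepsilon_N^{\mathbb C}\le\varepsilon_N$. In particular $\gamma_L\le\gamma\le1$.

For $N\ge4$ and $1\le L\le N$, Propositions 2 and 3 give
$$(\varepsilon_N^{\mathbb C})^2\le(1+L^{-2})(\gamma_L^2+L^2\omega),\qquad \omega=c\,\frac{\log(2mN)}N, \tag{10}$$
where we take $c$ large enough that $\omega\ge1/N$. Fixing $L$, letting $N\to\infty$ and using Proposition 1 proves (6).

Now choose $L^2=\max(1,\gamma/\sqrt\omega)$, which is at most $\sqrt N$. The right side of (10) is then at most
$$\gamma^2+2\gamma\sqrt\omega+2\omega\le(\gamma+\sqrt{2\omega})^2 .$$
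By (2), this proves the upper bound for $N\ge8$. For $N<8$ it follows from $\varepsilon_N\le1$. ∎

### D. A finite semidefinite program

Identify each factor $SU(2)$ with the unit sphere of $\mathbb R^4$. Let $\mu(k)$ be the vector of all monomials that are homogeneous of degree $d$ in the coordinates of each factor. Consider
$$\Gamma_{d,L}=\inf\Big\{J_L(\mathcal S_dv):\ v\in\mathcal P_d,\ \ \mathcal M_d(v):=\int_{\mathbb K}\mu(k)\mu(k)^T\otimes\mathcal L_v(k)\,dk\succeq0\Big\}. \tag{11}$$
This is a semidefinite program with $(d+1)^4$ variables and one LMI of size $2\binom{d+3}{3}^2$. The system $G$ enters only through the affine cost.

**Theorem 2.** Under the assumptions of Theorem 1, let $0<\delta\le1$, $L=\delta^{-1/2}$ and $d\ge10^4m^2\delta^{-6}$. Then $\mathcal S_dv$ is admissible for every feasible $v$ in (11), and
$$|\Gamma_{d,L}-\gamma^2|\le\delta .$$

*Proof.* Let $v$ be feasible and $k_0\in\mathbb K$. By (7),
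$$\mathcal L_{\mathcal S_dv}(k_0)=\int\Phi_d(kk_0^{-1})\,\mathcal L_v(k)\,dk .$$
In each factor, the trace of $kk_0^{-1}$ is a real linear form in the coordinates of $k$. Hence $\Phi_d(kk_0^{-1})=(a^T\mu(k))^2$ for some real vector $a$. The integral is therefore $(a\otimes I_2)^T\mathcal M_d(v)(a\otimes I_2)\succeq0$. By (3), $\mathcal S_dv$ is admissible. With (6), this gives $\Gamma_{d,L}\ge\gamma_L^2\ge\gamma^2-\delta$.

Conversely, let $v$ be admissible, and let $\pi_d$ be the orthogonal projection onto $\mathcal P_d$, extended to $L^1$. We claim that $\pi_dv$ is feasible.

The entries of $\mu\mu^T$ are combinations of matrix coefficients of representations of $\mathbb K$ with spin at most $d$ in each factor. Let $h$ be a product of two spherical harmonics, one of which has degree greater than $d$. The entries of the Levi matrix of $h\circ k$ at $0$, as functions of $k$, are matrix coefficients of a representation with a higher spin. By Schur orthogonality they contribute nothing to $\mathcal M_d$. Thus, for every $d'\ge1$,
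$$\mathcal M_d(\pi_d\mathcal S_{d'}v)=\mathcal M_d(\mathcal S_{d'}v)\succeq0,$$
where positivity follows from Lemma 4 and (3). As $d'\to\infty$, we have $\mathcal S_{d'}v\to v$ in $L^1$. Hence $\mathcal M_d(\pi_dv)\succeq0$, as claimed.

The kernel of $\mathcal S_d$ lies in $\mathcal P_d$, so $\mathcal S_d\pi_dv=\mathcal S_dv$. By (8), $\Gamma_{d,L}\le\gamma_L^2+100mL^4/\sqrt d\le\gamma^2+\delta$. ∎

> **Algorithm 1: Reduction of a bank of identical SISO systems**
>
> **Input:** $G$ with $\kappa\le1$, $m\ge1$, $0<\delta\le1$, and an even $N\ge8$.
>
> **Output:** A real stable model $R$ with $\deg R\le mN$.
>
> **Step 1: Relaxation.** With $d$ and $L$ as in Theorem 2, find a feasible $v$ in (11) whose cost is within $\delta$ of optimal.
>
> **Step 2: Rounding.** Draw $F\in\mathcal F_{N/2}$ by applying Proposition 3 to $\mathcal S_dv$.
>
> **Step 3: Realization.** Convert $F$ into a complex model by Proposition 2.
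>
> **Step 4: Real model.** Combine this model with its conjugate, and invert the map of Definition 1.

By Theorem 2 and Propositions 2 and 3, the output satisfies
$$\mathbb E\,\frac{\|GI_N-R\|_{\mathcal H_2}^2}N\le(1+\delta)\Big(\gamma^2+2\delta+\frac{c\log(2mN/\delta)}{\delta N}\Big).$$

### E. Exactness for a single channel

Let $m$ be an integer, and let $\hat G$ be a real, stable, strictly proper SISO system of degree exactly $m$, with denominator $q$. Call $\hat G$ *stationary* if $G-\hat G$ is orthogonal to $p/q^2$ for every polynomial $p$ of degree less than $2m$. These are the usual first-order conditions [2], [4].

Take a minimal realization $(\hat A,\hat B,\hat C)$ with $\hat A+\hat A^T+\hat C^T\hat C=0$, and put
$$\eta=\min_{p\ne0,\ \deg p<m}\frac{\|p(\hat A)\hat B\|_2}{\|p(\hat A)\|_F}>0 .$$
The number $\eta^2$ is the smallest eigenvalue of an $m\times m$ symmetric pencil. The following test is in the spirit of the uniqueness criterion of [14], but it covers all $N$ at once.

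**Theorem 3.** If $\hat G$ is stationary and $\|G-\hat G\|_{\mathcal H_2}\le(\sqrt2-1)\eta$, then
$$\gamma=\varepsilon_N=\|G-\hat G\|_{\mathcal H_2}\quad\text{for every }N\ge1 .$$
Thus $\hat G$ is globally optimal, and the relaxation (5) is exact for one channel.

*Proof.* Let $\hat g$ be the model corresponding to $\hat G$, and put $e=g-\hat g$. Let $b$ be the Blaschke product whose zeros are the poles of $\hat g$. Stationarity says that $b^2e\in H^2_-$, and hence also $be\in H^2_-$.

Let $R$ be an $N\times N$ model with $\deg R\le mN$, and take $\Theta$ from Lemma 1(b). Summing over the entries $\theta$ of $\Theta$,
$$\|gI-R\|^2\ge\|P_-(\Theta g)\|^2=\sum_\theta\|P_-(\theta g)\|^2. \tag{12}$$
For each entry, write $\theta\bar b=\sum_ju_jz^j$ and put
$$r_\theta=P_-(\theta\hat g),\qquad \alpha_\theta^2=\sum_{j>0}j|u_j|^2,\qquad \beta_\theta^2=\sum_{j<0}|j|\,|u_j|^2 .$$
Then $\alpha_\theta$ is the Hilbert–Schmidt norm of $f\mapsto P_+(\theta\bar bf)$ on $H^2_-$. Likewise, $\beta_\theta$ is that of $f\mapsto P_-(\theta\bar bf)$ on $H^2$.

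We first bound $\beta_\theta$. We have $\bar bH^2=\mathcal K\oplus H^2$, where $\mathcal K=\{f\in H^2_-:bf\in H^2\}$. Hence $\beta_\theta=\|\theta(S)\|_F$ and $r_\theta=\theta(S)\hat g$, where $Sf=P_-(zf)$ acts on $\mathcal K$. The chosen realization gives orthonormal coordinates on $\mathcal K$ in which $S=(I+\hat A)(I-\hat A)^{-1}$ and $\hat g=\hat B$. So $\theta(S)$ is a polynomial in $\hat A$, and
$$\beta_\theta\le\|r_\theta\|/\eta .$$

Next, $\bar b\Theta$ is unitary on $\mathbb T$. The sum $\sum_\theta(\alpha_\theta^2-\beta_\theta^2)$ is therefore the winding number of $\det(\bar b\Theta)$, which equals $\deg R-mN\le0$. With $r^2=\sum_\theta\|r_\theta\|^2$, we obtain $\sum_\theta\alpha_\theta^2\le r^2/\eta^2$.

Since $br_\theta\in H^2$, while $be$ and $b^2e$ lie in $H^2_-$,
$$|\langle r_\theta,\theta e\rangle|=|\langle br_\theta,(\theta\bar b)\,b^2e\rangle|\le\alpha_\theta\|r_\theta\|\,\|e\|,\qquad \|P_+(\theta e)\|\le\alpha_\theta\|e\| .$$
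Now expand
$$\|P_-(\theta g)\|^2=\|r_\theta\|^2+2\operatorname{Re}\langle r_\theta,\theta e\rangle+\|\theta e\|^2-\|P_+(\theta e)\|^2 .$$
Sum over $\theta$, using $\sum_\theta|\theta|^2=N$ on $\mathbb T$. Then (12) gives
$$\|gI-R\|^2\ge N\|e\|^2+r^2\Big(1-\frac{2\|e\|}\eta-\frac{\|e\|^2}{\eta^2}\Big)\ge N\|e\|^2 .$$
The model $R=\hat gI$ attains equality. So $\varepsilon_N=\|e\|$ for all $N$, and Theorem 1 gives $\gamma=\|e\|$. ∎

## IV. EXAMPLES

All comparisons below are unaffected by scaling $G$, so we do not normalize.

**Example 1: exactness for one channel.** For $m=1$ we have $\eta=\|\hat G\|_{\mathcal H_2}$. Stationarity gives $\|G\|_{\mathcal H_2}^2=\|\hat G\|_{\mathcal H_2}^2+\|G-\hat G\|_{\mathcal H_2}^2$. Theorem 3 therefore applies whenever the relative error is at most $\sin(\pi/8)\approx0.383$. The first-order relative errors reported in [1] for its systems $G_3$ and $G_4$ are below $0.36$. For those systems, (5) gives the same optimal error as the first-order LMI of [1], and no bank improves on it.

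**Example 2: sharing states helps.** Let $G=(s+1)/(s^2+s/2+1)$ and $m=1$, so that $\|G\|_{\mathcal H_2}^2=2$. The best model with real pole $-s$ captures the energy
$$2sG(s)^2=\frac{2(t+2)}{(t+1/2)^2},\qquad t=s+1/s\ge2 .$$
The maximum is $32/25$. The optimal squared errors at orders $0,1,2$ are thus $2$, $18/25$ and $0$. This sequence is convex, so every real diagonal model with one state per channel on average has squared error at least $18/25$ per channel.

The complex shift $s=e^{i\pi/3}$ captures $2\operatorname{Re}(s)|G(s)|^2=4/3$. Pairing it with its conjugate gives
$$\gamma^2\le\varepsilon_2^2\le2/3<18/25=\varepsilon_1^2 .$$
So the relaxation is not always exact for one channel.

**Example 3: complex diagonal models do not suffice.** Let $\zeta=e^{2\pi i/3}$ and $\delta=1-a^2$, with $a\uparrow1$. Put
$$f_j=\frac{\sqrt\delta}{z-a\zeta^j},\qquad g=f_0+f_1+f_2,\qquad m=\tfrac32 .$$
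The $f_j$ have unit norm. For $i\ne j$, the inner product $\langle f_i,f_j\rangle$ is $O(\delta)$ and has real part $\delta/2+O(\delta^2)$.

Let $P_j$ be the orthogonal projection onto the span of $(1,\zeta^j)^T$. The model $R=\sum_jf_jP_j$ is real and has three states. Since $\operatorname{tr}(I-P_i)(I-P_j)=1/4$ for $i\ne j$,
$$\gamma^2\le\varepsilon_2^2\le\tfrac32+\tfrac38\delta+O(\delta^2).$$

Now consider a complex scalar model of order $\ell\in\{1,2\}$ that is optimal to within $\delta^2$, with the best numerator for its poles. Let $b$ be the Blaschke product of those poles, and put $b_j=b(a\zeta^j)$. The squared error is $\|\sum_jb_jf_j\|^2$. Comparison with modal truncation shows that $\sum_j(1-|b_j|^2)\ge\ell-O(\delta)$.

A zero $w$ of $b$ contributes at most $\delta(1-|w|^2)/|1-\bar wa\zeta^j|^2\le1$ to the $j$th term. For two of the three indices, this contribution is $O(\delta(1-|w|))$. Hence the zeros lie within $O(\delta)$ of distinct poles of $g$, and $\sum_j|b_j|^2\ge3-\ell-O(\delta^2)$. Moreover, $b_j\to0$ at those $\ell$ poles, while the remaining $b_j$ equal a common unimodular number up to $o(1)$. The squared error is therefore at least
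$$3-\ell+\tfrac\delta2(3-\ell)(2-\ell)-o(\delta).$$
This bound also holds for $\ell=0$ and $\ell=3$. By convexity, every complex diagonal model with $3/2$ states per channel has squared error at least $\frac32+\frac12\delta-o(\delta)$ per channel. For small $\delta$, then, $\gamma^2$ lies strictly below the convex envelope of the scalar errors.

## V. CONCLUSIONS

For many identical SISO channels, globally optimal $\mathcal H_2$ model reduction is asymptotically a convex problem at every reduced order. The relaxation can be approximated by a semidefinite program whose size is independent of the full order, and its solutions can be rounded to stable real models. For one channel it is the strongest lower bound that respects parallel connection, and it is exact under the test of Theorem 3.

The approximation guarantees are additive, and the polynomial size bound in Theorem 2 is far too large for direct computation. The proof uses the fact that $gI$ commutes with every scaling, so it says nothing about multivariable channels. It also does not address the exactness of the second-order relaxation of [1].

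## APPENDIX: PROOF OF THE SMOOTHING AND ROUNDING ESTIMATES

*Proof of Lemma 4.* Both sides of (7) commute with the action of $\mathbb K$, because $\Phi_d$ is a class function. It is enough to compare them at $0$, one factor at a time. For $k=\left[\begin{smallmatrix}a&b\\-\bar b&\bar a\end{smallmatrix}\right]$ we have $k0=b/\bar a$ and $\rho(0,k0)=|a|^2$. The substitution $(a,b)\mapsto(ae^{it},be^{-it})$ preserves Haar measure and the point $k0$. Averaging $(\operatorname{tr}k)^{2d}=(2\operatorname{Re}a)^{2d}$ over $t$ gives a constant multiple of $|a|^{2d}$. This proves (7).

Let $v$ be admissible. For each $k_0$, the continuous function $\mathcal S_dv\circ k_0+\psi$ is an average of psh functions, so it is psh. Hence $\mathcal S_dv$ is admissible.

*A pointwise bound.* Under $\sigma$, the variable $\rho(z,\cdot)$ is uniform on $[0,1]$. Under the measure $(d+1)\rho^d\,d\sigma$, it follows that
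$$\mathbb E(-\log\rho)=\frac1{d+1},\qquad \mathbb E(1-\rho)=\frac1{d+2}. \tag{A.1}$$
At $0$, the kernel of $\mathcal S_d$ is radial in each variable, and $\log(1+|z|^2)=-\log\rho(0,z)$. Apply the sub-mean inequality to $v\circ k+\psi$ in each variable. Since $k$ is arbitrary, for all $d\ge0$ we obtain
$$D:=\mathcal S_dv-v+\frac{m+1}{d+1}\ \ge0\quad\text{on }\mathbb X. \tag{A.2}$$

*The mean of $D$ over $\mathbb T\times\hat{\mathbb C}$.* Let $w(z)$ be the average of $v(e^{it}z,y)$ over $t$ and over $d\sigma(y)$. By subharmonicity, $w+m\log(1+|z|^2)$ is nondecreasing in $|z|$. Using the rotation $z\mapsto-1/z$, we see that $w+m\log(1+|z|^{-2})$ is nonincreasing in $|z|$. Therefore
$$w(z)-w(1)\le m\log\Big(1+\frac{\big|1-|z|^2\big|}{1+|z|^2}\Big)\le2m\sqrt{1-\rho(1,z)} .$$
The mean of $\mathcal S_dv$ over $\mathbb T\times\hat{\mathbb C}$ is $(d+1)\int w(z)\rho(1,z)^d\,d\sigma(z)$, and that of $v$ is $w(1)$. By (A.1),
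$$\int_{\mathbb T}\int_{\hat{\mathbb C}}D\,d\sigma\,d\tau\le\frac{2m}{\sqrt{d+2}}+\frac{m+1}{d+1}\le\frac{4m}{\sqrt d}.$$

*Conclusion.* The integrand of $J_L(\mathcal S_dv)-J_L(v)$ is $D(z,y)-D(z,\infty)$, which is at most $D(z,y)$. On the disc $|y-g|\le L$ we have $dA/\pi=(1+|y|^2)^2d\sigma\le25L^4d\sigma$. This proves (8).

For (9), subtract a constant so that $\int v\,d\sigma=0$. Then (A.2) with $d=0$ gives $v\le m+1$, and so $\int|v|\,d\sigma\le4m$. Since $|\rho(z,z')-\rho(0,z')|\le|z|$, the kernels at $x$ and at $0$ differ by at most $d(d+1)^2(|z|+|y|)\le6d^3|x|$. Rotation invariance gives (9). ∎

*Proof of Proposition 3.* Put $N'=N-3$, $\Lambda=24md^3$ and $r=1/(mN\Lambda)$. The Bergman function is
$$K(x)=\sum_j|F_j|_*^2(x)=\max_{0\ne F\in\mathcal F_N}\frac{|F|_*^2(x)}{\|F\|_{\tilde v}^2}.$$
We claim that
$$|\log K-N'\tilde v|\le c\log(1/r)\quad\text{on }\mathbb X. \tag{A.3}$$
By the action of $\mathbb K$, it suffices to prove this at $0$. We may also assume $\tilde v(0)=0$. By (9), on the ball $|x|\le r$ we have $N|\tilde v|\le1$ and $N\psi\le1$. The sub-mean inequality on this ball gives $|F(0)|^2\le cr^{-4}\|F\|_{\tilde v}^2$. Thus $K(0)\le cr^{-4}$.

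For the lower bound, choose a smooth cutoff $0\le\chi\le1$, supported in $|x|\le r$ and equal to $1$ on $|x|\le r/2$, with $|\bar\partial\chi|\le c/r$. Apply Lemma 2 with the psh weight
$$\varphi=N'(\tilde v+\psi)+4\log|x| .$$
It gives an $h$ with $\bar\partial h=\bar\partial\chi$ and
$$\int|h|^2e^{-N'(\tilde v+\psi)}\,|x|^{-4}(1+|x|^2)^{-2}\le cr^{-2}.$$
The function $F=\chi-h$ is entire. Since $|x|^{-4}$ is not integrable at $0\in\mathbb C^2$, we have $h(0)=0$, and so $F(0)=1$. Using $1+|x|^2\le(1+|z|^2)(1+|y|^2)$, we get
$$\int\frac{|F|^2e^{-N'\tilde v}}{(1+|z|^2)^{mN'+4}(1+|y|^2)^{N'+4}}\le cr^{-2}.$$
Because $m\ge1$, we have $mN'+4\le M+2$ and $N'+4\le N+2$. The density of $\sigma$ is $\pi^{-2}(1+|z|^2)^{-2}(1+|y|^2)^{-2}$. Hence $\int|F|_*^2e^{-N'\tilde v}d\sigma\le cr^{-2}$.

As $\tilde v$ is bounded, $\int|F|_*^2\,d\sigma$ is finite. Monomials are orthogonal for this integral, so $F$ has degree at most $M$ in $z$ and at most $N$ in $y$. Thus $F\in\mathcal F_N$ and $K(0)\ge r^2/c$. This proves (A.3).

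Now let $F$ be the Gaussian polynomial. At each $x$, the variable $\log|F|_*^2-\log K$ has the law of $\log|\xi_1|^2$. This law is integrable and does not depend on $x$. By Fubini's theorem,
$$\mathbb E\,J_L(v_F)=J_L\big(N^{-1}\log K\big).$$
The functional $J_L$ is $2L^2$-Lipschitz in the supremum norm, and it is affine. So (A.3) gives
$$\mathbb E\,J_L(v_F)\le\frac{N'}NJ_L(\tilde v)+\frac3NJ_L(0)+\frac{cL^2\log(1/r)}N .$$
By (8) and the choice of $d$, we have $J_L(\tilde v)\le J_L(v)+100L^2/N$. Also $\log(1/r)\le c\log(2mNL)$. Together with Lemma 3(a), this gives the stated bound.

It remains to prove regularity. Outside a proper algebraic subset of $\mathcal F_N$, the product of $a_0(z)$ and the discriminant of $F(z,\cdot)$ is a nonzero polynomial in $z$. For such an $F$, the polynomial $F(tz,y)$ is regular for all but finitely many $t>0$. By Fubini's theorem, there is a $t$ for which $F(tz,y)$ is regular for almost every $F$. This dilation is a linear bijection of $\mathcal F_N$, so almost every $F$ is regular. ∎
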